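\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\vlambda}{{\boldsymbol{\lambda}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Heavy Columns Determine the Worst-Case Denominators of LP Pseudocodewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Axvig proved that the linear programming pseudocodewords of a binary code are half-integral if every column of its parity-check matrix has weight two. We extend this theorem to all binary parity-check matrices. The denominator $q$ of a linear programming pseudocodeword satisfies $\varphi(q)\le\prod(d_x-1)$, where $\varphi$ is Euler's function and the product is over the fractional positions $x$ whose column weight $d_x$ exceeds two. For matrices with at most $k$ columns of weight above two, each of weight at most $d$, we determine the largest possible denominator exactly, for all $k\ge0$ and $d\ge3$. For $d=3$ the values are $2,6,12,30,60,120,240,510,\dots$. The same numbers give the worst-case degree of a graph cover needed to realize such a pseudocodeword. Finally, one common denominator serves all matrices whose column weights above two exceed two by at most $k$ in total, and the least such denominator has $2^{k-\Theta(k/\log k)}$ digits.
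\end{abstract}

\section{Introduction}\label{sec:intro}

When a binary linear code $C$ of length $n$ is used on a memoryless channel, maximum-likelihood decoding amounts to minimizing $\vlambda^T\vv c$ over $\vv c\in C$, where $\vlambda$ lists the log-likelihood ratios. Feldman's \emph{linear programming (LP) decoder}~\cite{Fel} solves instead the problem
\[
\begin{array}{rl}
\text{minimize} & \vlambda^T\vv f\\
\text{subject to} & \vv f\in\mc P,
\end{array}
\]
in which $\mc P\subseteq[0,1]^n$ is the \emph{fundamental polytope} of a chosen parity-check matrix $H$. The extreme points of $\mc P$ are the \emph{LP pseudocodewords}. The integral ones are the codewords, and the others account for the gap between the two decoders.

Axvig~\cite[Theorem III.11]{Axv} proved two facts about \emph{cycle codes}, for which every column of $H$ has weight two. Their LP pseudocodewords lie in $\{0,\frac12,1\}^n$, and the fractional positions together with the adjacent checks induce a 2-regular subgraph of the Tanner graph. Axvig and Dreher~\cite{AD} went on to characterize the LP pseudocodewords of cycle codes completely. At the end of~\cite{Axv}, Axvig asks what his analysis of active constraints can say about other families of codes.

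Less is known once heavier columns are allowed. Taghavi, Shokrollahi and Siegel~\cite{TSS} showed that one constraint per check, along with the bounds $0\le f_x\le1$, suffices to determine an LP pseudocodeword. Cramer's rule and Hadamard's inequality then bound its denominator by $\prod\sqrt{d_x}$, where $d_x$ runs over the column weights at the fractional positions. This estimate charges $\sqrt2$ for each such column of weight two, so it can grow exponentially with $n$ even for cycle codes. Axvig et al.~\cite{ADM} expressed the least degree of a graph cover realizing an LP pseudocodeword in terms of the pseudocodeword itself. In integer programming, half-integrality for matrices whose columns have $\ell_1$-norm at most two is classical (see~\cite[Theorem 3.10]{ENV}), and Lassota and Ligthart~\cite{LL} used the number of other columns as an algorithmic parameter. We know of no earlier sharp bound on the denominators of LP pseudocodewords in terms of those other columns.

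In this paper we remove the hypothesis on $H$ from Axvig's theorem. Call a column \emph{heavy} if its weight is at least three. Theorem~\ref{thm:main} shows that the denominator $q$ of any LP pseudocodeword satisfies
\begin{equation}\label{eq:totient}
\varphi(q)\le\prod_{x\text{ heavy and fractional}}(d_x-1),
\end{equation}
where $\varphi$ is Euler's function. It also bounds the distance of the fractional subgraph from 2-regularity and the number of distinct fractional values. Without heavy columns, (\ref{eq:totient}) says that $q\le2$, and both of Axvig's conclusions are recovered.

We then solve the corresponding extremal problem. For $k\ge0$ and $d\ge3$, put $b=d-1$, let $2^m$ be the largest power of two not exceeding $k+1$, and define
\begin{equation}\label{eq:D}
D(k,d):=\begin{cases}
2b^k & \text{if $d$ is even},\\
2\left(b^k+b^{k-1}+\dots+b^{k+1-2^m}\right) & \text{if $d$ is odd}.
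\end{cases}
\end{equation}
Theorem~\ref{thm:exact} states that $D(k,d)$ is exactly the largest denominator of an LP pseudocodeword over all matrices with at most $k$ heavy columns, each of weight at most $d$. The length, the row weights and the number of lighter columns are unrestricted. The number $D(k,d)$ is also the worst-case cover degree. Moreover, it is attained whenever $k\ge1$ columns of weight $d$ with disjoint supports are appended to the cycle code of a sufficiently connected graph.

Half-integrality can also be read as saying that a single denominator serves a whole family of codes. Let $L(k)$ be the least common denominator of all LP pseudocodewords of all matrices with $\sum_{x\text{ heavy}}(d_x-2)\le k$. Axvig's theorem corresponds to $L(0)=2$. Theorem~\ref{thm:common} shows that $\log_2\log_2L(k)=k-\Theta(k/\log k)$.

Section~\ref{sec:background} collects the necessary background. Sections~\ref{sec:bound}, \ref{sec:exact} and~\ref{sec:common} treat the three theorems in turn. Each begins with a technical lemma and then applies it. Section~\ref{sec:conclusion} lists some remaining questions.

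\section{Background}\label{sec:background}

\subsection{Background on Codes and Column Weights}

Throughout, a \emph{code} is a binary linear code together with a parity-check matrix $H$. Its \emph{Tanner graph} $G$ has a \emph{variable node} $x\in X$ for each column and a \emph{check node} $u\in U$ for each row, with $x$ adjacent to $u$ when $h_{u,x}=1$. We write $N(\cdot)$ for neighborhoods in $G$ and $d_x=|N(x)|$ for column weights.

\begin{defn}
A variable node $x$ is \emph{heavy} if $d_x\ge3$. For $Y\subseteq X$, set
\[
\Pi(Y):=\prod_{x\in Y\text{ heavy}}(d_x-1),\qquad
\exc(Y):=\sum_{x\in Y\text{ heavy}}(d_x-2).
\]
The \emph{excess} of the code is $\exc(X)$.
\end{defn}

Note that $\Pi(Y)\le2^{\exc(Y)}$. The \emph{denominator} $\den(\vv z)$ of a rational vector is the least positive integer $q$ for which $q\vv z$ is integral. The \emph{norm} of a column of a matrix is the sum of the absolute values of its entries.

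\subsection{The Fundamental Polytope and Its Extreme Points}

\begin{defn}[\cite{Fel}]
The \emph{fundamental polytope} $\mc P$ consists of the vectors $\vv f\in[0,1]^X$ such that
\begin{equation}\label{eq:check}
\Delta_{u,S}(\vv f):=\sum_{x\in S}(1-f_x)+\sum_{x\in N(u)\setminus S}f_x\ge1
\end{equation}
for every $u\in U$ and every $S\subseteq N(u)$ of odd size. An \emph{LP pseudocodeword} is an extreme point of $\mc P$.
\end{defn}

We refer to (\ref{eq:check}) as the constraint $(u,S)$. Its left side is the $\ell_1$-distance, on $N(u)$, from $\vv f$ to the indicator vector $\vv 1_S$. In particular, all constraints at $u$ hold for binary vectors of even weight on $N(u)$ and for their convex combinations.

A constraint is \emph{active} at $\vv f$ if it holds with equality. For $(u,S)$ this means
\begin{equation}\label{eq:active}
\sum_{x\in S}f_x-\sum_{x\in N(u)\setminus S}f_x=|S|-1.
\end{equation}
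A point of $\mc P$ is extreme if and only if it is the only solution of its active constraints, regarded as equations~\cite[Theorem 2.3]{BT}. Hence LP pseudocodewords are rational.

\subsection{Background on Graph Covers}

An \emph{$M$-cover} of $G$ has $M$ copies of each node, and for each edge $xu$ of $G$ it has a perfect matching between the copies of $x$ and the copies of $u$. The cover \emph{realizes} $\vv f$ if its code has a codeword that assigns $1$ to exactly $Mf_x$ copies of each $x$. The realizable vectors are the rational points of $\mc P$~\cite{VK}. We write $\mu(\vv f)$ for the least $M$ such that some $M$-cover realizes $\vv f$. The following criterion is known in substance (see~\cite{KLVW,ADM}). We include a proof because the exact degree matters here.

\begin{prop}\label{prop:cover}
A vector $\vv f\in\mc P$ is realized by some $M$-cover if and only if $M\vv f$ is integral and $\sum_{x\in N(u)}Mf_x$ is even for every $u\in U$. In particular, $\den(\vv f)$ divides $\mu(\vv f)$ for rational $\vv f\in\mc P$.
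\end{prop}

\begin{proof}
Necessity follows by adding the parity checks at the $M$ copies of $u$.

For sufficiency, fix $u$ and write the restriction of $M\vv f$ to $N(u)$ as a sum of $M$ binary vectors, as few as possible of which have odd weight. Swapping an entry in which two summands differ preserves the sum and changes both parities. Suppose that there are odd summands. There are then at least two, and by minimality they all equal one vector $\vv 1_S$. If an even summand were at distance at least three from $\vv 1_S$, a swap would give another minimal decomposition with two different odd summands, which is impossible. So every even summand is at distance one from $\vv 1_S$. As $\Delta_{u,S}$ is affine, $M\Delta_{u,S}(\vv f)\le M-2$, contrary to~(\ref{eq:check}).

Thus all summands are even, and we give one to each copy of $u$. Assign $1$ to $Mf_x$ copies of each $x$. For each edge $xu$, match these copies with the copies of $u$ whose summand has a $1$ at $x$, and match the remaining copies arbitrarily. The resulting cover realizes $\vv f$.
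\end{proof}

\section{Heavy Columns Bound the Denominators of LP Pseudocodewords}\label{sec:bound}

In Section~\ref{sec:matrices} we bound the denominator of the solution of an integer linear system in terms of column norms. In Section~\ref{sec:mainproof} we attach such a system to each LP pseudocodeword.

\subsection{A Technical Lemma on Integer Matrices}\label{sec:matrices}

The determinant of the whole system is too large for our purposes. We split the matrix into diagonal blocks and distinguish the terminal blocks, whose unknowns appear in no other block's equations. The bound $\beta(K)+1$ for a single block in the proof below is the permanent inequality of Donald, Elwin, Hager and Salamon~\cite{DEHS}, which refines one of Foregger~\cite{For}; counting unions of disjoint cycles is their method. We need two further facts: the ``$+1$'' occurs only for terminal blocks, and those blocks enter only through a least common multiple.

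\begin{lemma}\label{lem:blocks}
Let $A$ be a nonsingular integer matrix of order $\nu\ge1$, and let $A\vv z$ be integral. Let $\beta_1,\dots,\beta_\nu$ be positive integers such that column $j$ has norm at most $\beta_j+1$, and write $\beta(K)=\prod_{j\in K}\beta_j$. There are a partition $K_0,K_1,\dots,K_t$ of $\{1,\dots,\nu\}$, with $K_0$ possibly empty, and positive integers
\[
\delta_0\le\beta(K_0),\qquad \delta_i\le\beta(K_i)+1\quad(1\le i\le t),
\]
such that the denominator of each $z_j$ divides $\delta_0\delta_i$ for some $i\ge1$. In particular, $\den(\vv z)$ divides $\delta_0\lcm(\delta_1,\dots,\delta_t)$.
\end{lemma}

\begin{proof}
Permute the rows so that all diagonal entries are nonzero. Form a directed multigraph on $\{1,\dots,\nu\}$ with $|a_{i,j}|$ arcs from $j$ to $i$ for $i\ne j$, and with $|a_{j,j}|-1$ loops at $j$. The out-degree of $j$ is at most $\beta_j$. The strongly connected components put $A$ in block triangular form. So for each component $K$, the principal submatrix $A[K]$ gives a positive integer $\delta_K:=|\det A[K]|$.

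Now $\delta_K$ is at most the permanent of the entrywise absolute value of $A[K]$. This permanent counts the collections of vertex-disjoint directed cycles in $K$, including the empty collection. Here loops are cycles and parallel arcs are distinguished.

Call a choice of one outgoing arc at each vertex of $K$ a \emph{selection}. There are at most $\beta(K)$ selections. Given a nonempty collection of disjoint cycles, choose its arcs, and at every other vertex of $K$ choose the first arc of a shortest path to the collection. The cycles of this selection are exactly the given ones. Different collections therefore give different selections, and $\delta_K\le\beta(K)+1$.

If some arc leaves $K$, choose that arc at its tail, and direct every other vertex of $K$ along a shortest path to the tail. This selection has no cycle, so it accounts for the empty collection. Hence $\delta_K\le\beta(K)$ in this case.

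Let $K_1,\dots,K_t$ be the components that no arc leaves, and put $\delta_i=\delta_{K_i}$. Let $K_0$ be the union of the other components $K$, and let $\delta_0$ be the product of their $\delta_K$. The stated inequalities hold.

Each $j$ has a directed path to some $K_i$ with $i\ge1$. Let $W$ be the set of all vertices with a path to $K_i$. It consists of $K_i$ and some components contained in $K_0$, so $\det A[W]$ divides $\delta_0\delta_i$. A row indexed by $W$ has nonzero entries only in columns indexed by $W$, so $A[W]\vv z_W$ is integral. By Cramer's rule, $\delta_0\delta_iz_j$ is an integer.
\end{proof}

\begin{corollary}\label{cor:arith}
In the setting of Lemma~\ref{lem:blocks}, the following hold.
\begin{enumerate}[(a)]
\item $\varphi(\den(\vv z))\le\beta_1\cdots\beta_\nu$, and each $z_j$ has denominator at most $2\beta_1\cdots\beta_\nu$.
\item If $\beta_j=b^{e_j}$ for integers $b\ge2$ and $e_j\ge0$ with $\sum_je_j\le k$, then $\den(\vv z)\le D(k,b+1)$.
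\end{enumerate}
\end{corollary}

\begin{proof}
(a) Euler's function satisfies $\varphi(a)\le\varphi(a')$ when $a$ divides $a'$. For all $a,a'$ it also satisfies $\varphi(aa')\le a\varphi(a')$ and $\varphi(\lcm(a,a'))\le\varphi(a)\varphi(a')$. Since $\varphi(\delta_i)\le\max\{\delta_i-1,1\}\le\beta(K_i)$ for $i\ge1$, we get
\[
\varphi(\den(\vv z))\le\delta_0\prod_{i=1}^t\varphi(\delta_i)\le\prod_{i=0}^t\beta(K_i).
\]
The second claim follows from $\delta_0\delta_i\le2\beta(K_0)\beta(K_i)$.

(b) Write $\beta(K_i)=b^{g_i}$, and let $J$ be the set of $i\ge1$ with $\delta_i=b^{g_i}+1$. For $I\subseteq J$ put
\[
\rho(I):=\frac{\lcm\{b^{g_i}+1: i\in I\}}{\prod_{i\in I}b^{g_i}},
\]
with $\rho(\emptyset)=1$. Since $\delta_i\le b^{g_i}$ for $i\notin J$, we have $\den(\vv z)\le b^k\rho(J)$.

Suppose that $b^{g_i}+1$ shares a prime factor with the number belonging to another index of $I$. Removing $i$ then divides the numerator by at most $(b^{g_i}+1)/2\le b^{g_i}$, so it does not decrease $\rho$. Consequently
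\[
\den(\vv z)\le b^k\prod_{i\in I}(1+b^{-g_i})
\]
for some $I$ whose numbers $b^{g_i}+1$ are pairwise coprime.

If $b$ is odd, these numbers are all even. Then $|I|\le1$ and $\den(\vv z)\le2b^k$.

Let $b$ be even. At most one $i\in I$ has $g_i=0$. If $g$ is an odd multiple of $2^v$, then $b^{2^v}+1$ divides $b^g+1$. So the positive $g_i$ with $i\in I$ have distinct 2-adic valuations. If there are $h$ of them, then in order of valuation they are at least $1,2,\dots,2^{h-1}$. Their sum is at most $k$, so $h\le m$, with $m$ as in~(\ref{eq:D}). Therefore
\[
\den(\vv z)\le2b^k\prod_{v=0}^{m-1}\left(1+b^{-2^v}\right)=2b^k\sum_{i=0}^{2^m-1}b^{-i}=D(k,b+1).\qedhere
\]
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Fix a code and an LP pseudocodeword $\vomega$. Let $\mc F=\{x\in X:0<\omega_x<1\}$, and let $\Gamma$ be the subgraph of $G$ induced by $\mc F\cup N(\mc F)$. In the next two lemmas we assume $\mc F\neq\emptyset$. The first restates known facts: part (a) is due to Feldman (see~\cite[Lemma III.5]{Axv}), and part (b) follows from~\cite[Lemma III.3]{Axv} or from~\cite{TSS}.

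\begin{lemma}\label{lem:active}
\begin{enumerate}[(a)]
\item Every check node of $\Gamma$ has degree at least two in $\Gamma$.
\item There are a set $U_0\subseteq N(\mc F)$ with $|U_0|=|\mc F|$ and an active constraint $(u,S_u)$ for each $u\in U_0$ such that the coefficients in the equations~(\ref{eq:active}), restricted to $\mc F$, form a nonsingular matrix $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x$ is the only neighbor of $u$ in $\mc F$. Rounding $\omega_x$ in the appropriate direction gives a vector $\vv 1_S$ of odd weight on $N(u)$. Then $\Delta_{u,S}(\vomega)<1$, a contradiction.

(b) No bound $0\le f_x\le1$ is active for $x\in\mc F$. So the coefficient vectors of the active check constraints, restricted to $\mc F$, span $\R^{\mc F}$. Choose a basis among them. It remains to see that the basis uses no check twice. If $(u,S)$ and $(u,S')$ are distinct active constraints, then
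\[
2=\Delta_{u,S}(\vomega)+\Delta_{u,S'}(\vomega)=|S\triangle S'|+2\sum_{x\in N(u)\setminus(S\triangle S')}|\omega_x-\vv 1_S(x)|.
\]
Since $|S\triangle S'|\ge2$, the last sum vanishes, and $N(u)\cap\mc F\subseteq S\triangle S'$. The two restricted coefficient vectors are thus negatives of each other.
\end{proof}

The cover degree may exceed the denominator because of the parity conditions in Proposition~\ref{prop:cover}. These conditions can be encoded by columns of norm two, which cost nothing in Corollary~\ref{cor:arith}.

\begin{lemma}\label{lem:system}
There are a nonsingular integer matrix $A$ and a vector $\vv z$ extending $\vomega_{\mc F}$ such that $A\vv z$ is integral and $\den(\vv z)=\mu(\vomega)$. The column of $A$ belonging to $x\in\mc F$ has norm $d_x$, and every other column has norm two.
\end{lemma}

\begin{proof}
Extend $\vomega_{\mc F}$ by the coordinates $z_u=\frac12\sum_{x\in N(u)}\omega_x$ for $u\in U\setminus U_0$, and set
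\[
A=\begin{bmatrix}R&\vv 0\\ H'&-2I\end{bmatrix},
\]
where $H'$ is the submatrix of $H$ with rows $U\setminus U_0$ and columns $\mc F$. The column norms are as stated. The vector $A\vv z$ is integral because $\vomega$ is integral outside $\mc F$.

Suppose that $M\vomega$ is integral. For $u\in U_0$, equation~(\ref{eq:active}) gives $\sum_{x\in N(u)}M\omega_x\equiv M(|S_u|-1)\equiv0\pmod2$. For $u\notin U_0$, the same sum is even exactly when $Mz_u$ is an integer. By Proposition~\ref{prop:cover}, some $M$-cover realizes $\vomega$ if and only if $M\vv z$ is integral.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\vomega$ be an LP pseudocodeword of an arbitrary code, with fractional support $\mc F$, and let $\Gamma$ be the subgraph of the Tanner graph induced by $\mc F\cup N(\mc F)$. Then:
\begin{enumerate}[(a)]
\item $\varphi(\den(\vomega))\le\varphi(\mu(\vomega))\le\Pi(\mc F)$, and each $\omega_x$ has denominator at most $2\Pi(\mc F)$;
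\item $\sum_{v\in\Gamma}|\deg_\Gamma(v)-2|\le2\exc(\mc F)$;
\item the numbers $\min\{\omega_x,1-\omega_x\}$ take at most $\exc(\mc F)$ distinct values other than $0$ and $\frac12$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mc F=\emptyset$, then $\vomega$ is a codeword, $\mu(\vomega)=1$, and all claims are clear. Assume $\mc F\ne\emptyset$.

(a) Apply Corollary~\ref{cor:arith}(a) to the system of Lemma~\ref{lem:system}, with $\beta_x=d_x-1$ for heavy $x\in\mc F$ and $\beta_j=1$ for all other columns. The first inequality holds because $\den(\vomega)$ divides $\mu(\vomega)$.

(b) Put $\sigma=\sum_{x\in\mc F}\max\{2-d_x,0\}$. The variable nodes contribute $\exc(\mc F)+\sigma$ to the sum. By both parts of Lemma~\ref{lem:active}, the check nodes contribute
\begin{equation}\label{eq:count}
\sum_{u\in N(\mc F)}(\deg_\Gamma(u)-2)=\sum_{x\in\mc F}d_x-2|N(\mc F)|\le\sum_{x\in\mc F}(d_x-2)=\exc(\mc F)-\sigma.
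\end{equation}

(c) Let $a_1,\dots,a_t\in(0,\frac12)$ be the values in question. For $\boldsymbol\eta\in\R^t$ define $\vv g\in\R^{\mc F}$ by $g_x=\eta_i$ if $\omega_x=a_i$, by $g_x=-\eta_i$ if $\omega_x=1-a_i$, and by $g_x=0$ if $\omega_x=\frac12$. The linear map $\boldsymbol\eta\mapsto R\vv g$ is injective.

Suppose that $u\in U_0$ has degree two in $\Gamma$. The equation $\Delta_{u,S_u}(\vomega)=1$ then has exactly two nonzero terms, and they are either $\frac12,\frac12$ or $a_i,1-a_i$ for some $i$. Adding $\vv g$ to $\vomega_{\mc F}$ changes them by $0,0$ or by $\eta_i,-\eta_i$. So $(R\vv g)_u=0$ for all $\boldsymbol\eta$. By~(\ref{eq:count}), at most $\exc(\mc F)$ checks have larger degree. Injectivity now gives $t\le\exc(\mc F)$.
\end{proof}

\begin{remark}
If no heavy column is fractional, then (a) gives $\den(\vomega)\le\mu(\vomega)\le2$, and (b) says that $\Gamma$ is 2-regular. This contains~\cite[Theorem III.11]{Axv}. Example~\ref{ex:chain} shows that, for each value of $\exc(\mc F)$, all the bounds of Theorem~\ref{thm:main} can hold with equality at once.
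\end{remark}

\section{The Largest Denominator is $D(k,d)$}\label{sec:exact}

\subsection{A Technical Lemma on Additive Systems}

We construct pseudocodewords from linear equations of a special form.

\begin{defn}
An \emph{additive system} is a finite list of equations, each of the form
\[
z_i=z_{j_1}+\dots+z_{j_s}\qquad\text{or}\qquad1=z_{j_1}+\dots+z_{j_s},
\]
with repeated summands allowed. We require that every unknown occur at least twice, that there be exactly one real solution, and that all its coordinates lie in $(0,1)$.
\end{defn}

We write $bz$ for a sum of $b$ copies of $z$, which counts as $b$ occurrences.

A \emph{model} of an additive system is a Tanner graph built as follows. First give each equation with left side $1$ a partner equation $1=y+y$ in a new unknown $y$. The \emph{symbols} are the unknowns together with one constant $1$ for each pair of partners; this constant occurs once in each of the two. Take a check node $u_E$ for each equation $E$ and a variable node for each symbol. For each occurrence of a symbol in $E$, join its node to $u_E$ by a path of any odd length at least three, whose internal nodes are new and alternate between checks and variables.

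The heavy columns of a model correspond to the unknowns occurring at least three times, and their weights are the numbers of occurrences. All other columns have weight exactly two. Long paths make the girth as large as desired.

\begin{lemma}\label{lem:model}
In a model of an additive system, give the value of each symbol to its node and to all variable nodes on its paths. The resulting vector $\vomega$ is an LP pseudocodeword. It remains one if we add isolated checks, and then add arbitrary variable nodes with value $0$.
\end{lemma}

\begin{proof}
At each check $u$ of the model, the neighbors with nonzero value can be listed as $x_0,\dots,x_s$ so that $\omega_{x_0}=\omega_{x_1}+\dots+\omega_{x_s}\le1$. At $u_E$ we let $x_0$ be the neighbor belonging to the left side of $E$, and at a check inside a path we have $s=1$. On $N(u)$, then,
\[
\vomega=(1-\omega_{x_0})\,\vv 0+\sum_{i=1}^s\omega_{x_i}\vv 1_{\{x_0,x_i\}}
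\]
is a convex combination of even vectors. Any added check sees only zeros. Thus $\vomega\in\mc P$.

All the constraints $(u,\{x_0\})$ are active, as are the bounds at coordinates equal to $0$ or $1$. Regarded as equations, they fix the integral coordinates, force a constant value along each path, and impose the additive system with its partner equations. So $\vomega$ is their only solution, and it is an extreme point.
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:exact}}

We use two kinds of additive systems. Repeated multiplication is a familiar source of large denominators; see~\cite{DX} for denominators $2^\ell\pm1$ in a different relaxation.

\begin{example}[Chains]\label{ex:chain}
Given $r\ge0$ and $d_1,\dots,d_r\ge3$, put $b_0=2$ and $b_i=d_i-1$. Consider
\[
z_{i+1}=b_iz_i\quad(0\le i<r),\qquad1=b_rz_r.
\]
Here $z_0$ occurs twice and $z_i$ occurs $d_i$ times for $i\ge1$. The solution is $z_i=1/(b_i\cdots b_r)$. Hence the bound $2\Pi(\mc F)$ in Theorem~\ref{thm:main}(a) is attained for every sequence of heavy weights. When all $d_i=3$, the denominator is $2^{r+1}$ and there are $r$ values in $(0,\frac12)$. Also $\Gamma$ has $r$ variable nodes and $r$ check nodes of degree three. So every bound in that theorem is attained.
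\end{example}

\begin{example}[Rings]\label{ex:ring}
Given $g\ge1$ and $b\ge2$, the ring of length $g$ is
\[
z_{i+1}=bz_i\quad(1\le i<g),\qquad1=z_1+bz_g.
\]
Each of the $g$ unknowns occurs $b+1$ times, and the solution is $z_i=b^{i-1}/(b^g+1)$.
\end{example}

We also use a theorem of Thomas and Wollan~\cite{TW}: in a $10t$-connected simple graph, any $t$ or fewer disjoint pairs of vertices can be joined by vertex-disjoint paths.

\begin{theorem}\label{thm:exact}
Let $k\ge0$ and $d\ge3$, and let $D(k,d)$ be given by~(\ref{eq:D}).
\begin{enumerate}[(a)]
\item If a code has at most $k$ heavy columns, each of weight at most $d$, then every LP pseudocodeword satisfies $\den(\vomega)\le\mu(\vomega)\le D(k,d)$. If a code has excess at most $k$, then $\den(\vomega)\le\mu(\vomega)\le D(k,3)$.
\item There are codes of arbitrarily large girth, with $k$ columns of weight $d$ and all others of weight two, that have an LP pseudocodeword with $\den(\vomega)=\mu(\vomega)=D(k,d)$.
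\item Let $k\ge1$. Suppose that $H$ consists of the vertex-edge incidence matrix of a $32kd$-connected simple graph $\Lambda$ and of $k$ columns of weight $d$ with pairwise disjoint supports. Then $H$ has an LP pseudocodeword with $\den(\vomega)=\mu(\vomega)=D(k,d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Codewords have $\mu=1$. Otherwise apply Corollary~\ref{cor:arith}(b) to the system of Lemma~\ref{lem:system}. For the first claim take $b=d-1$ and $e_x=1$ for heavy $x\in\mc F$. For the second take $b=2$ and $e_x=d_x-2$ for heavy $x\in\mc F$. All other exponents are $0$.

(b) Put $b=d-1$. If $d$ is even, use a chain with $k$ unknowns of weight $d$. Its solution has denominator $2b^k$.

If $d$ is odd, put $r=k+1-2^m$. On disjoint sets of unknowns, use a chain with $r$ unknowns of weight $d$ and rings of lengths $1,2,\dots,2^{m-1}$. Exactly $k$ unknowns occur $d$ times. As $b$ is even, the numbers $b^{2^v}+1$ are coprime to $2b$. They are pairwise coprime, because each is odd and divides $b^{2^w}-1$ for $w>v$. So the denominator of the solution is
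\[
2b^r\prod_{v=0}^{m-1}\left(b^{2^v}+1\right)=2b^r\left(1+b+\dots+b^{2^m-1}\right)=D(k,d).
\]
In both cases a model adds only the values $\frac12$ and $1$, and $D(k,d)$ is even. Lemma~\ref{lem:model} gives $\den(\vomega)=D(k,d)$, and (a) then gives $\mu(\vomega)=D(k,d)$.

(c) We find a model of the same system inside the Tanner graph of $H$. Including partners, the system has at most $2k+2\le2kd$ equations. Besides the $k$ heavy unknowns it has at most $2k+3\le2kd$ symbols, each occurring twice. So there are at most $5kd$ occurrences in all.

Choose a vertex $u_E$ of $\Lambda$ for each equation $E$, and then a neighbor of $u_E$ for each occurrence of a symbol in $E$. All these vertices can be taken distinct and outside the supports of the heavy columns. Indeed, at most $8kd$ vertices are involved, and $\Lambda$ has minimum degree at least $32kd$.

Assign a different heavy column to each heavy unknown, and pair the $d$ neighbors chosen for the unknown with the $d$ checks of the column. For every other symbol, pair its two chosen neighbors with each other. This gives at most $3kd$ disjoint pairs. Deleting the vertices $u_E$ leaves a $30kd$-connected graph, in which the pairs can be joined by vertex-disjoint paths.

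The heavy columns, the edges of these paths, and the edges from each $u_E$ to its chosen neighbors are the columns of a model. Give all remaining columns the value $0$, and apply Lemma~\ref{lem:model} and part (a).
\end{proof}

\begin{example}
For codes of excess one, Theorem~\ref{thm:main} gives $\varphi(\den(\vomega))\le2$, so the denominator is $1,2,3,4$ or $6$. Example~\ref{ex:chain} gives $4$ and Theorem~\ref{thm:exact} gives $6$. The matrix with rows $110$, $111$, $011$ has the extreme point $(\frac23,\frac23,\frac23)$; see~\cite{VK}. In general the totient inequality alone does not yield Theorem~\ref{thm:exact}(a): we have $\varphi(1050)=240\le2^8$, whereas $D(8,3)=1020$.
\end{example}

\section{The Common Denominator is Doubly Exponential}\label{sec:common}

Recall that $L(k)$ is the least positive integer such that $L(k)\vomega$ is integral for every LP pseudocodeword $\vomega$ of every code of excess at most $k$. By Theorem~\ref{thm:main}(a) it exists, and every prime power dividing it is at most $2^{k+1}$. To estimate it we must count its prime divisors.

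\subsection{A Technical Lemma on Prime Divisors of Determinants}

Define the \emph{excess} of an integer matrix with column norms $c_j$ to be $\sum_j\max\{c_j-2,0\}$. The next proof is modeled on Erd\H{o}s's argument for addition chains~\cite{Erd}: a nearly extremal object consists mostly of doublings, and there are few such objects.

\begin{lemma}\label{lem:primes}
There is a constant $\gamma>0$ such that, for all large $k$, at most $2^{k-\gamma k/\log k}$ primes divide the determinant of some nonsingular integer matrix of excess at most $k$.
\end{lemma}

\begin{proof}
Given such a prime $p$, choose a nonsingular integer matrix $B$ of excess at most $k$, with $p\mid\det B$, whose order $\nu$ is least. If $\nu=1$, then $p\le k+2$. Assume $\nu\ge2$. Minimality has two consequences.
\begin{enumerate}[(i)]
\item Every nonempty proper set $Y$ of columns has nonzero entries in more than $|Y|$ rows. Otherwise $B$ is block triangular after permutations, and one of its diagonal blocks is a smaller choice.
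\item Every column has norm at least three. Otherwise, by (i), some column has exactly two nonzero entries, both $\pm1$. Clear one of them by adding or subtracting the row of the other, and expand along the column. This lowers the order, preserves $|\det B|$, and increases no column norm.
\end{enumerate}
In particular $\nu\le k$. Call a column \emph{doubling} if its nonzero entries are one $\pm2$ and one $\pm1$. Regard the doubling columns as the edges of a multigraph $T$ on the rows. If $T$ has a cycle, then by (i) this cycle uses all rows and columns. In that case $\det B=\pm2^a\pm2^{\nu-a}$ with $0\le a\le\nu$, which accounts for $O(k^3)$ primes.

Suppose from now on that $T$ is a forest, with $t$ edges and $\nu'=\nu-t$ trees. Let $e$ be the total excess of the $\nu'$ columns that are not doubling. Then $1\le\nu'\le e$ and $t+e\le k$.

\emph{Eliminating the doubling columns.} Let $K$ be a tree with $t_K$ edges, and consider the submatrix formed by its $t_K+1$ rows and its $t_K$ columns. Deleting a row $u$ leaves a determinant with just one nonzero term, in which each edge is matched to its end farther from $u$. Its absolute value is $2^{t_K-j(u)}$, where $j(u)$ counts the edges whose entry $\pm1$ is at that farther end. At most one $u\in K$ has $j(u)=0$, since an edge on the path between two rows has different farther ends for the two.

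With suitable signs these minors form a vector $(w_u)_{u\in K}$ that annihilates the columns of $K$. In each tree, replace one row $u_K$ of $B$ by the combination $\sum_{u\in K}w_u\cdot(\text{row }u)$. This multiplies the determinant by $\prod_Kw_{u_K}$. The new rows vanish on all doubling columns, and the other $t$ rows have determinant $\pm\prod_Kw_{u_K}$ on those columns. It follows that
\[
|\det B|=2^t|\det B'|,
\]
where $B'$ has order $\nu'$, and its row $K$ is $\sum_{u\in K}\pm2^{-j(u)}\cdot(\text{row }u)$ restricted to the columns that are not doubling.

\emph{Bounding $\det B'$.} Put $\theta=\sqrt{13}/2<2$. If $\nu'=1$, then $|\det B'|\le e+2\le2\theta^e$.

Let $\nu'\ge2$, and take a column of $B$ of norm $c$ that is not doubling. It meets at least two trees, as otherwise it would violate (i) together with the edges of one tree. If $c\ge4$, the corresponding column of $B'$ therefore has squared Euclidean length at most $(c-1)^2+1\le\theta^{2(c-2)}$. If $c=3$, the column has three entries $\pm1$. At most two of them lie in one tree, and if two do, then one is in a row with $j(u)\ge1$. The squared length in $B'$ is then at most $\max\{3,(\frac32)^2+1\}=\theta^2$. Hadamard's inequality gives $|\det B'|\le\theta^e$. In either case,
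\begin{equation}\label{eq:stability}
|\det B|\le2^{t+1}\theta^e\le2^{k+1}(\theta/2)^e.
\end{equation}

\emph{Counting.} Put $r=\lfloor k/(20\log_2k)\rfloor$. If $e>r$, then $p\le2^{k+1}(\theta/2)^r$ by~(\ref{eq:stability}). If $e\le r$, then $B'$ has order at most $r$. It is a sum of $e+2\nu'\le3r$ matrices, each having a single nonzero entry $\pm2^{-j}$ with $0\le j\le k$. For large $k$, the number of possible pairs $(t,B')$ is thus at most
\[
(k+1)\,r\left(1+2(k+1)r^2\right)^{3r}\le k^{9r+2}\le2^{k/2}.
\]
Each pair determines $|\det B|$, which has at most $k+1$ prime factors by~(\ref{eq:stability}). The total number of primes is at most
\[
2^{k+1}(\theta/2)^r+(k+1)2^{k/2}+O(k^3),
\]
and the lemma follows since $\theta<2$.
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:common}}

An \emph{addition chain} of length $\ell$ for $q$ is a sequence $1=a_0<a_1<\dots<a_\ell=q$ in which each term after the first is a sum of two earlier terms, possibly equal. Brauer~\cite{Bra} proved that $q$ has an addition chain of length at most $\log_2q+O(\log q/\log\log q)$ as $q\to\infty$.

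\begin{theorem}\label{thm:common}
We have $L(0)=2$, $L(1)=12$ and $L(2)=120$. There are constants $\gamma_1,\gamma_2>0$ such that, for all large $k$,
\[
k-\gamma_1\frac{k}{\log k}\le\log_2\log_2L(k)\le k-\gamma_2\frac{k}{\log k}.
\]
Moreover, for all large $k$, every integer $q$ with $2\le q\le2^{k-\gamma_1k/\log k}$ has the property that $1/q$ is a coordinate of an LP pseudocodeword of some code of excess at most $k$.
\end{theorem}

\begin{proof}
The integers $q$ with $\varphi(q)$ at most $1$, $2$ or $4$ divide $2$, $12$ or $120$, respectively. Theorem~\ref{thm:main}(a) shows that $L(0)$, $L(1)$ and $L(2)$ divide these numbers. Conversely, chains give the denominators $2,4,8$ with excess $0,1,2$, and rings give $3,5$ with excess $1,2$.

For the upper bound, let a prime $p$ divide $L(k)$. It divides $\den(\vomega)$ for some LP pseudocodeword of a code of excess at most $k$. By Cramer's rule it divides the determinant of the matrix $R$ of Lemma~\ref{lem:active}, which has excess at most $k$. Each prime contributes at most $k+1$ to $\log_2L(k)$. So Lemma~\ref{lem:primes} gives $\log_2L(k)\le(k+1)2^{k-\gamma k/\log k}$.

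For the lower bound, take a shortest addition chain $a_0,\dots,a_\ell$ for $q\ge2$, and fix a relation $a_i=a_j+a_{j'}$ for each $i\ge1$. Replace $a_i$ by an unknown $z_i$ for $i<\ell$, and replace $a_\ell$ by $1$. The unique solution is $z_i=a_i/q$. The unknown $z_0$ occurs twice in the first equation. Every other unknown occurs once on a left side and, by minimality of the chain, at least once on a right side. So this is an additive system, in which $\ell$ unknowns occur $3\ell-1$ times in total. Its models have excess $\ell-1$, and by Lemma~\ref{lem:model} they have an LP pseudocodeword with a coordinate $1/q$.

By Brauer's theorem there is a constant $\gamma_0$ such that, for large $k$, we have $\ell\le k$ whenever $q\le Q:=\lfloor2^{k-\gamma_0k/\log k}\rfloor$. Hence $\lcm(1,\dots,Q)$ divides $L(k)$. Chebyshev's estimate $\log\lcm(1,\dots,Q)=\Theta(Q)$ finishes the proof, with $\gamma_1=\gamma_0+1$.
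\end{proof}

\section{Conclusion}\label{sec:conclusion}

Half-integrality for cycle codes is the first case of an inequality that holds for every binary parity-check matrix. With at most $k$ heavy columns, each of weight at most $d$, both the largest denominator and the largest necessary cover degree equal $D(k,d)$.

Two questions remain open. First, for a prescribed sequence of unequal heavy weights we have found the largest denominator of a single coordinate, but only upper bounds for that of the whole vector. Second, our extremal codes rely on columns of weight two. When all columns are heavy, Hadamard's estimate can be smaller than ours, and we have not determined the largest denominator for such matrices.

\end{document}
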